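# Exact Clustering of Precision Matrices: Upper and Lower Bounds on the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## 1 Clustering under the hard constraint

### Model

We observe independent matrices $X_1,\dots,X_K\in\mathbb R^{n\times p}$, one for each category. The rows of $X_k$ are independent $N(0,\Sigma_k)$ vectors. As in Hu (2021), the precision matrices $\Omega_k=\Sigma_k^{-1}$ satisfy
$$\Omega_k=\Theta_0+u_k\Theta_{z(k)} .$$
The intercept $\Theta_0$, the factors $\Theta_1,\dots,\Theta_R$, the signed degrees $u_k$ and the labels $z\in[R]^K$ are unknown. The task is to recover the partition defined by $z$.

Hu (2021) studies the constrained MLE and obtains a failure exponent that deteriorates as $p$ and $K$ grow. For fixed $R$, bounded spectra, separated factors and $|u_k|>m$, we obtain the exponent $m^2n\min(n,p)$ in polynomial time. This holds for arbitrary degrees when $n\ge64p$. It holds in every dimension when $m\ge C/K$ and the degrees are below a small constant.

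Section 2 proves matching lower bounds when $m\le c/\sqrt K$ and the constants defining the parameter space leave enough room. Section 3 shows that very small degrees make almost $p$ samples necessary.

### Notations

1. $\|\cdot\|$ is the Euclidean or operator norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Scalar functions act on symmetric matrices through their eigenvalues.
2. $I_r=\{k:z(k)=r\}$, $U=\operatorname{diag}(u)$, and $M\in\{0,1\}^{K\times R}$ is the membership matrix.
3. $\hat z\sim z$ means that the two partitions coincide. This implies $MCR=0$ in the notation of Hu (2021).
4. $N=n(n\wedge p)$.
5. The constants $c,C>0$, and those implicit in $\asymp$, depend only on the quantities $R,\tau_0,\tau_1,\tau_2,\delta$ below.

### Parameter Space

Fix $R\ge2$, positive $\tau_0,\tau_1,\tau_2$, and $\delta<1$. The space $\mathcal P^*$ consists of the parameters with
$$\tau_1I\prec\Theta_r\prec\tau_2I\quad(0\le r\le R),\qquad \cos(\Theta_r,\Theta_s)<\delta\quad(1\le r<s\le R),$$
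$$\Omega_k\succeq\tau_0I,\qquad |u_k|>m,\qquad \sum_{k\in I_r}u_k=0,\qquad\sum_{k\in I_r}u_k^2=1 .$$
This is the space of Hu (2021), with the condition $\Omega_k\succeq\tau_0I$ made explicit. That condition is needed there to apply the tail bound of Rothman et al. (2008). We also write
$$\mathcal P^*_\rho=\mathcal P^*\cap\{\max_k|u_k|\le\rho\}.$$

The constraints imply $K\ge2R$ and $Km^2<R$. The eigenvalues of every $\Sigma_k$, and of $\Sigma_0:=\Theta_0^{-1}$, lie in $[\lambda,\Lambda]:=[1/(2\tau_2),1/\tau_0]$.

For a class $\mathcal A$, define the minimax error and the minimax sample size by
$$\mathrm{Err}_n(\mathcal A)=\inf_{\hat z}\sup_{\mathcal A}\mathbb P(\hat z\not\sim z),\qquad n^*(\mathcal A)=\min\{n:\mathrm{Err}_n(\mathcal A)\le1/10\}.$$

### Estimator

Let $n\ge4$, $n_0=\lfloor n/4\rfloor$ and $L=9\Lambda\max(1,p/n_0)$. Choose $\varphi$ to be one of
$$\varphi_{\rm inv}(x)=\frac1{x\vee(\lambda/4)},\qquad\varphi_{\rm cov}(x)=x\wedge L .$$

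1. Take four disjoint folds of size $n_0$ from each category. Compute their sample covariances $S_k^{(i)}$ and the features $Y_k^{(i)}=\varphi(S_k^{(i)})$.
2. With $H=I_K-\mathbf 1\mathbf 1^\top/K$, form
$$\hat G=\tfrac1pH\big[\langle Y_k^{(1)},Y_l^{(2)}\rangle\big]_{k,l}H,\qquad \hat G'=\tfrac1pH\big[\langle Y_k^{(3)},Y_l^{(4)}\rangle\big]_{k,l}H .$$
3. Let $V\in\mathbb R^{K\times R}$ contain the leading $R$ right singular vectors of $\hat G$.
4. Cluster the rows of $\hat G'V$ into $R$ groups by single linkage. The distance between two rows is the angle between the lines they span.

The output $\hat z$ is computed in polynomial time.

### Exact Clustering rate

**Theorem 1** (Exact clustering rate). *There are constants $\rho,c>0$ such that*
$$\mathbb P(\hat z\sim z)\ge1-K\exp\{-c\,m^2n(n\wedge p)\}$$
*in each of the following cases.*

*(a) The parameters lie in $\mathcal P^*$, $n\ge64p$, and $\varphi=\varphi_{\rm inv}$.*

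*(b) The parameters lie in $\mathcal P^*_\rho$, $m\ge1/(\rho K)$, and $\varphi=\varphi_{\rm cov}$. Here $p$ is arbitrary.*

From now on $\rho$ denotes this constant.

**Remark 1.** Lemma 1 of Hu (2021) has an exponent of order $nm^2F^2/(p^2K)$, where $F^2=2m^2\tau_1^2-2\delta\tau_2^2/m^2$. As printed, $F^2$ is negative, because the eigenvalue bounds force $\delta>\tau_1^2/\tau_2^2$. We therefore compare with the more favourable value $F^2=2m^2\tau_1^2$.

That bound needs $n\gtrsim p^2K/m^4$. Case (a) covers this range and multiplies the exponent by a factor of order $p^3K/m^2$. When all $|u_k|\asymp K^{-1/2}$ and $K$ is large, case (b) reduces the sample size from at least $p^2K^3$ to order
$$\frac{K\log K}{p}+\sqrt{K\log K}.$$
This includes $p>nK$, where the MLE does not exist. Indeed, if $v\neq0$ is orthogonal to all observations, adding $tvv^\top$ to $\Theta_0$ sends the negative log-likelihood to $-\infty$ as $t\to\infty$.

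**Remark 2.** Price et al. (2021) and Li and Wang (2025) give methods for clustering several precision matrices. We know of no earlier minimax result for the present model.

A threshold with two regimes is known for Gaussian mean mixtures (Ndaoud, 2022). The closest degree-corrected result is that of Qing (2026). It assumes independent noise coordinates, no intercept and linearly independent centres. Its conditions involve incoherence, the logarithm of the dimension, and the ratios of the largest to the smallest degree and group size. Theorem 1 needs no independence of coordinates, rank, incoherence or balance assumption, and has no $\log p$ factor.

Clustering by angles is standard under degree correction (Gao et al., 2018; Hu and Wang, 2023). Cross-sample trace statistics are standard in covariance testing (Li and Chen, 2012).

*Proof.* We use three standard facts (Pisier, 1986; Vershynin, 2012).

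**(G1)** A locally Lipschitz function $f$ of a standard Gaussian vector satisfies $\|f-\mathbb Ef\|_{L^t}\le C\sqrt t\,\big\|\|\nabla f\|\big\|_{L^t}$ for $t\ge2$. A median may replace the mean.

**(G2)** An $a\times b$ standard Gaussian matrix has $\sigma_{\max}\le\sqrt a+\sqrt b+x$ and, if $a\ge b$, $\sigma_{\min}\ge\sqrt a-\sqrt b-x$. Each bound holds with probability at least $1-e^{-x^2/2}$.

**(G3)** If $n\le p$ and $\|b\|\le2$, then $\|\sum_kb_k(X_k^\top X_k-n\Sigma_k)\|\le C(p+x)$ with probability at least $1-2e^{-x}$. This is Bernstein's inequality on a $1/4$-net of the sphere.

We may assume $m^2N\ge C_1\log K$ for a large constant $C_1$, since otherwise the claim is trivial for $c\le1/C_1$. Then
$$n\ge\sqrt{C_1}/m,\qquad N\ge C_1K/R,\qquad n\ge\sqrt{C_1/R}\,\log K. \tag{1}$$
Put $\nu_k=\mathbb EY_k^{(1)}-K^{-1}\sum_l\mathbb EY_l^{(1)}$. Both $\hat G$ and $\hat G'$ have mean $G=[\langle\nu_k,\nu_l\rangle/p]_{k,l}$.

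**Step I: Means.** Fix $\eta\in(0,1)$. We show that, for small $\rho$ and large $C_1$,
$$\|\nu_k-u_kA_{z(k)}\|\le\eta|u_k|\quad\text{for all }k. \tag{2}$$
In case (a), $A_r=\kappa\Theta_r$ with $\kappa=n_0/(n_0-p-1)\in[1,2]$. In case (b), $A_r=-\Sigma_0\Theta_r\Sigma_0$. Write $S=S_k^{(1)}$.

In case (a), $n_0\ge16p$, so (G2) gives $\varphi(S)=S^{-1}$ outside an event $E$ of probability at most $e^{-n_0/32}$. Moreover,
$$\mathbb ES^{-1}=\kappa\Omega_k,\qquad 0\preceq S^{-1}-\varphi(S)\preceq S^{-1}\mathbf 1_E .$$
For a unit vector $v$, the variable $v^\top S^{-1}v$ has the law of $n_0v^\top\Omega_kv/\chi^2_{n_0-p+1}$, which has a bounded second moment. Cauchy–Schwarz gives $\|\mathbb E\varphi(S)-\kappa\Omega_k\|\le Ce^{-cn}$. The average of the $\Omega_k$ is $\Theta_0$, so (1) gives (2).

In case (b), (G2) gives $\mathbb P(\|S\|>L)\le e^{-(n_0\vee p)/2}$. The same argument yields $\|\mathbb E\varphi(S)-\Sigma_k\|\le Ce^{-cn}$. For $r=z(k)$, the resolvent identity gives
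$$\Sigma_k=\Sigma_0+u_kA_r+u_k^2\,\Sigma_0\Theta_r\Sigma_k\Theta_r\Sigma_0 .$$
The linear terms cancel when we average over $k$. The left side of (2) is therefore at most $C(u_k^2+1/K+e^{-cn})$. Both $u_k^2$ and $1/K$ are at most $\rho|u_k|$, which proves (2).

**Step II: Concentration.** We show that, for fixed unit vectors $a,b\in\mathbb R^K$ and $0<s\le1$,
$$\mathbb P\big(|a^\top(\hat G-G)b|>s\big)\le Ce^{-cs^2N}. \tag{3}$$
Note that $L\asymp np/N$.

Let $\varphi[x,y]$ denote the divided difference. Both choices of $\varphi$ satisfy
$$x\,\varphi[x,y]^2\le C(x\wedge L)\qquad(x,y\ge0).$$
For $\varphi_{\rm cov}$, concavity gives $0\le\varphi[x,y]\le\varphi(x)/x\le1$. For $\varphi_{\rm inv}$, use $|\varphi[x,y]|\le4\varphi(x)/\lambda$.

Write $S=\Sigma^{1/2}Z^\top Z\Sigma^{1/2}/n_0$, with $Z$ standard Gaussian, and let $s_i$ be its eigenvalues. Almost surely none of them is at the kink of $\varphi$. For symmetric $A$, the Daleckii–Krein formula (Bhatia, 1997) gives $d\langle A,\varphi(S)\rangle=\langle\tilde A,dS\rangle$, where $\tilde A_{ij}=\varphi[s_i,s_j]A_{ij}$ in an eigenbasis of $S$. Hence
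$$\|\nabla_Z\langle A,\varphi(S)\rangle\|_F^2\le\frac{4\Lambda}{n_0}\sum_{i,j}s_i\tilde A_{ij}^2\le\frac Cn\|(S\wedge L)^{1/2}A\|_F^2. \tag{4}$$

Replace $a,b$ by $Ha,Hb$, and put $Y=\sum_ka_kY_k^{(1)}$ and $Y'=\sum_kb_kY_k^{(2)}$. Then $a^\top\hat Gb=\langle Y,Y'\rangle/p$. By (4), $Y'$ is a $C\sqrt{L/n}$-Lipschitz function of the Gaussian variables, in Frobenius norm.

By (2), $\|\mathbb EY'\|\le C\sum_k|b_ku_k|\le C$. By (4) and (G1), $\operatorname{Var}\langle A,Y'\rangle\le C\|A\|_F^2/n$. Summing over an orthonormal basis gives
$$\mathbb E\|Y'\|_F^2\le C(p+p^2/n)\le CpL .$$
Fix $2\le t\le N$, so that $tL/n\le Cp$. Then (G1) gives $\big\|\|Y'\|_F\big\|_{L^t}\le C\sqrt{pL}$.

We claim that $w_k=\|(S_k^{(1)}\wedge L)^{1/2}Y'\|_F$ obeys the same bound:
$$\|w_k\|_{L^t}\le C\sqrt{pL}. \tag{5}$$
If $n_0\ge p$, then $L\le C$ and this is immediate. Suppose $n_0<p$, so that we are in case (b).

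Write $Y'=A+\Delta$, where $A$ is the Frobenius projection of $Y'$ onto the operator-norm ball of radius $C_2L$. With probability at least $1-Ke^{-p/2}$, no $S_k^{(2)}$ is clipped. Thus (1) and (G3) give $\mathbb P(\Delta=0)>1/2$ for a large constant $C_2$. The distance $\|\Delta\|_F$ is $C\sqrt{L/n}$-Lipschitz and has median zero, so its $L^t$ norm is at most $C\sqrt p$. Now
$$w_k\le\|(S_k^{(1)})^{1/2}A\|_F+\sqrt L\,\|\Delta\|_F .$$
Conditionally on the second fold, the first term is $\|Z\Sigma_k^{1/2}A\|_F/\sqrt{n_0}$. It has mean at most $\sqrt\Lambda\|Y'\|_F$ and is $CL/\sqrt n$-Lipschitz in $Z$. Since $L\sqrt{t/n}\le C\sqrt{pL}$, (G1) proves (5).

By (4), the squared gradient of $\langle Y,Y'\rangle$ in the first fold is at most $Cn^{-1}\sum_ka_k^2w_k^2$. The second fold is symmetric. Combining (G1), Minkowski's inequality and (5),
$$\|a^\top(\hat G-G)b\|_{L^t}\le\frac Cp\sqrt{\frac{tpL}{n}}\le C\sqrt{t/N}.$$
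Markov's inequality with $t=cs^2N$ proves (3). If this $t$ is below $2$, then (3) is trivial.

**Step III: Angles.** We show that, for a small constant $\eta$, the conclusion $\hat z\sim z$ follows from (2) and
$$\|\hat G-G\|\le\eta,\qquad\max_k\|e_k^\top(\hat G'-G)V\|\le\eta m. \tag{6}$$

Let $\Gamma=[\langle A_r,A_s\rangle/p]_{r,s}$, with rows $\gamma_r$. For $r\ne s$ and all real $x$,
$$\|A_r-xA_s\|_F^2\ge c\|\Theta_r-x\Theta_s\|_F^2\ge c(1-\delta^2)\tau_1^2p .$$
Hence $\Gamma_{rr}\Gamma_{ss}-\Gamma_{rs}^2\ge c$. This minor is at most $\|\gamma_r\|\|\gamma_s\|\sin\angle(\gamma_r,\gamma_s)$, and $\|\gamma_r\|\asymp1$. The lines spanned by the $\gamma_r$ are therefore separated by a constant angle, even if $\Gamma$ is singular.

The matrix $B=UM$ has orthonormal columns. Put $G_0=B\Gamma B^\top$. By (2), $|(G-G_0)_{kl}|\le C\eta|u_ku_l|$. Thus $\|G-G_0\|\le C\eta$, and row $k$ of $G-G_0$ has norm at most $C\eta|u_k|$. Since $G_0$ has rank at most $R$,
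$$\|\Gamma B^\top(I-VV^\top)\|=\|G_0(I-VV^\top)\|\le\|G_0-\hat G\|+\sigma_{R+1}(\hat G)\le C\eta .$$
Row $k$ of $G_0$ is $u_k\gamma_{z(k)}B^\top$. Consequently
$$\big\|u_k^{-1}e_k^\top\hat G'VV^\top-\gamma_{z(k)}B^\top\big\|\le C\eta .$$
Right multiplication by $V^\top$ or $B^\top$ preserves angles. For small $\eta$, every angle within a group is therefore smaller than every angle between groups. Single linkage then returns the true partition.

**Step IV: Combine.** Fix $\eta$ as in Step III, and then fix $\rho$ and $C_1$. Apply (3) on two $1/4$-nets. By (1), the first condition in (6) fails with probability at most $C\,81^Ke^{-cN}\le Ce^{-cN/2}$.

The matrix $V$ is independent of $\hat G'$. Apply (3) to each $e_k$ and each column of $V$, with $s=\eta m/\sqrt R$. The second condition fails with probability at most $CKe^{-cm^2N}$. Since $m^2N\ge C_1$, decreasing $c$ absorbs the prefactor. □

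## 2 Lower bound

### Minimax rate

The lower bounds need a parameter space with some room. We assume
$$\tau_0+\tau_1<\tau_2,\qquad\delta_0\le\delta<1, \tag{7}$$
where $\delta_0<1$ is a constant, fixed in the proofs, that depends only on $R,\tau_0,\tau_1,\tau_2$.

**Theorem 2** (Lower bound). *Assume (7), $p\ge2$, $K\ge3R$, and $m\le c_0/\sqrt K$ for a small constant $c_0$. Then, for every $n$,*
$$\mathrm{Err}_n(\mathcal P^*)\ge\tfrac15\exp\{-Cm^2n(n\wedge p)\}.$$
*Moreover, $\mathrm{Err}_n(\mathcal P^*)\ge1/5$ whenever $m^2n(n\wedge p)\le c\log K$. If also $m\ge1/(\rho K)$, both bounds hold for $\mathcal P^*_\rho$.*

Theorems 1 and 2 immediately give the following.

**Corollary 1** (Minimax rates). *Assume the conditions of Theorem 2.*

1. *In both cases of Theorem 1, $-\log\mathrm{Err}_n\asymp m^2n(n\wedge p)$ once the right side exceeds $C\log K$.*
2. *If $p\le\sqrt{\log K}/m$, then $n^*(\mathcal P^*)\asymp\log K/(m^2p)$.*
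3. *If $m\ge1/(\rho K)$, then for every $p\ge2$,*
$$n^*(\mathcal P^*_\rho)\asymp\frac{\log K}{m^2p}+\frac{\sqrt{\log K}}{m}.$$

**Remark 3.** The second term is the cost of not knowing the factors. To capture it, we use a prior that cancels the determinants in the likelihood.

*Proof of Theorem 2.* Choose $\theta>\tau_1$ and $\theta_0$ with $\theta+\tau_0<\theta_0<\tau_2$. Let $\varepsilon$ be a small constant. All spectral constraints hold whenever $\|\Theta_0-\theta_0I\|$ and $\max_{r\ge1}\|\Theta_r-\theta I\|$ are $O(\varepsilon)$.

**Step I: Labels and degrees.** For $g\ge2$, let $v\in\mathbb R^g$ be the unit vector with sum zero that has $\lfloor g/2\rfloor$ equal positive entries and $\lceil g/2\rceil$ equal negative entries. Put $\mu=2m$. Give a group of size $J+g$ the degrees
$$\Big(\mu\mathbf 1_J,\ \beta v-\frac{J\mu}{g}\mathbf 1_g\Big),\qquad\beta=\sqrt{1-J\mu^2-J^2\mu^2/g}. \tag{8}$$
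This vector has sum zero and norm one. If $J\le g\asymp K$ and $c_0$ is small, its last $g$ entries have magnitude $\asymp K^{-1/2}$, which exceeds $m$. If $m\ge1/(\rho K)$, then $K^{-1/2}\le c_0\rho$, so all magnitudes are at most $\rho$.

Let $z^0$ have nearly equal groups, each with the degrees (8) for $J=\lfloor K/(3R)\rfloor$. For $j\in[J]$, obtain $z^j$ by exchanging the labels of the $j$th categories of degree $\mu$ in groups $1$ and $2$. The resulting $J+1$ partitions are distinct and satisfy the degree constraints.

**Step II: Prior on the factors.** Let $\mathcal S$ be the space of symmetric matrices with zero diagonal. Let $Z$ be standard Gaussian in $\mathcal S$, and put $s=\varepsilon/\sqrt p$. There are absolute constants $c_*,C_*>0$ such that each of
$$\|sZ\|\le C_*\varepsilon,\qquad\|sZ\|_F^2\ge c_*\varepsilon^2p$$
has probability at least $0.99$. Define
$$\mathcal C=\{B\in\mathcal S:\|B\|\le2C_*\varepsilon,\ \|B\|_F^2\ge c_*\varepsilon^2p\}.$$
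Let $D$ be diagonal, with $\lfloor p/2\rfloor$ entries equal to each of $1$ and $-1$, and any remaining entry zero. For $B\in\mathcal C$, set
$$\Theta_0=\theta_0I,\quad\Theta_1=\theta I+B,\quad\Theta_2=\theta I-B,\quad\Theta_r=\theta I+\frac{r\varepsilon}{R}D\quad(r\ge3).$$
The factors have trace $\theta p$, Frobenius norm at most $C\sqrt p$, and pairwise distance at least $c\sqrt p$. For $r\ne r'$ and real $x$, it follows that
$$\|\Theta_r-x\Theta_{r'}\|_F\ge\sqrt p\,\max\{\theta|1-x|,\ c-C|1-x|\}\ge c'\sqrt p .$$
The angle constraint thus holds for a suitable $\delta_0<1$.

Under $z^j$, let $w_k^j$ equal $u_k$ on group $1$, $-u_k$ on group $2$, and zero elsewhere. Let $T_k$ be the off-diagonal part of $X_k^\top X_k$, and put $W_j=\sum_kw_k^jT_k$. Up to a factor free of $j$ and $B$, the likelihood is
$$h(B)e^{-\langle B,W_j\rangle/2},\qquad h(B)=\prod_k(\det\Omega_k)^{n/2}.$$
An exchange only permutes the $\Omega_k$, so $h$ does not depend on $j$.

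Give $B$ the prior with density proportional to $\mathbf 1_{\mathcal C}/h$ relative to the law of $sZ$. Up to a factor free of $j$, the marginal law $P_j$ of the data has density
$$e^{s^2\|W_j\|_F^2/8}\,\Pi(W_j),\qquad\Pi(W)=\mathbb P(sZ-s^2W/2\in\mathcal C).$$

**Step III: Divergence.** We show that
$$\mathrm{KL}(P_j\|P_0)\le Cm^2N+0.05. \tag{9}$$
For fixed $B$, the hypotheses differ in two precision matrices, each by at most $Cm\sqrt p$ in Frobenius norm. Convexity gives $\mathrm{KL}\le Cnm^2p$, which settles $n>p$.

Let $n\le p$. Since $\Pi\le1$,
$$\mathrm{KL}(P_j\|P_0)\le\frac{s^2}8\mathbb E_j\big(\|W_j\|_F^2-\|W_0\|_F^2\big)-\mathbb E_j\log\Pi(W_0). \tag{10}$$
Let $k,k'$ be the exchanged categories, with $w_k^j=\mu$. The difference of squares equals $4\mu\langle T_k-T_{k'},\sum_{l\ne k,k'}w_l^jT_l\rangle$. Given $B$, the two arguments are independent. Also $\sum_{l\ne k,k'}w_l^j=0$ and $\|\Sigma_l-\Sigma_0\|\le C|u_l|$. The conditional expectation is therefore at most
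$$4\mu n^2\,\|\Sigma_k-\Sigma_{k'}\|_F\,\Big\|\sum_{l\ne k,k'}w_l^j(\Sigma_l-\Sigma_0)\Big\|_F\le Cm^2n^2p .$$
The first term of (10) is thus at most $Cm^2n^2$.

If $\|W\|\le2C_*p/\varepsilon$, then $\Pi(W)\ge0.98$. This follows from the triangle inequality and the fact that shifting a centred Gaussian cannot increase the probability of a centred ball. For every $W$, symmetry of $\mathcal C$ and Jensen's inequality give $\Pi(W)\ge0.98\,e^{-s^2\|W\|_F^2/8}$. Hence
$$-\mathbb E_j\log\Pi(W_0)\le0.021+\frac{\varepsilon^2}8\mathbb E_j\big[\|W_0\|^2\mathbf 1\{\|W_0\|>2C_*p/\varepsilon\}\big].$$
Deleting a diagonal at most doubles the operator norm. Since $\sum_kw_k^0=0$, the mean of $W_0$ given $B$ has norm at most $Cn\sum_ku_k^2\le Cp$. By (G3), $\mathbb P_j(\|W_0\|>C(p+x))\le2e^{-x}$, with $C$ independent of small $\varepsilon$. The last term therefore tends to zero with $\varepsilon$, uniformly in $p$. This proves (9).

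**Step IV: Combine.** Let $\xi$ be the right side of (9). The Bretagnolle–Huber and Fano inequalities (Tsybakov, 2009) give
$$\mathrm{Err}_n\ge\max\Big\{\frac{e^{-\xi}}4,\ 1-\frac{\xi+\log2}{\log(J+1)}\Big\}.$$
The first term gives the exponential bound. If $m^2N\le c\log K$ with $c$ small, the second term exceeds $1/5$ for large $K$, and the first does so for the remaining $K$. □

## 3 Small degrees in high dimension

### Sample size on the whole space

The model is linear in the precision matrices, whereas Theorem 1(b) works with covariances. When some degrees are very small, the nonlinearity of inversion changes the minimax sample size. Put $\ell=\log(1/m)$, and note that $\ell>1/3$.

**Theorem 3** (Cost of inversion).

*(a) For all $K,p,m$,*
$$n^*(\mathcal P^*)\le C\Big\{\frac{\log K}{m^2p}+\min\big(p,\ \ell\,p^{1-c/\ell}\big)\Big\}.$$
*A polynomial-time estimator that knows $m$ attains this bound.*

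*(b) Assume (7) and $K\ge2R+1$. Let $d\ge1$ be an integer with $m\le K^{-Cd}$. Then*
$$\mathrm{Err}_n(\mathcal P^*)\ge\frac15\qquad\text{whenever}\qquad n\le\frac{c\,p^{1-2/(d+1)}}{Kd}.$$
*This remains true under the restriction $\max_k|u_k|\le C/\sqrt K$.*

**Remark 4.** Fix $K\ge3R$ and assume (7). For all sufficiently small $m$ and all $p\ge2$, Theorems 2 and 3 give
$$c\Big(\frac1{m^2p}+\frac{p^{1-C/\ell}}{\ell}\Big)\le n^*(\mathcal P^*)\le C\Big(\frac1{m^2p}+\ell\,p^{1-c/\ell}\Big),$$
where the constants may depend on $K$. Thus dimension first helps and eventually hurts. The condition $n\ge64p$ in Theorem 1(a) cannot be replaced by $n\ge Cp^{\alpha}$ for any $\alpha<1$. Nor can the restriction on $m$ be deleted from Theorem 1(b).

We do not close the gap between these two bounds. The order of $n^*(\mathcal P^*)$ also remains open when $K$ grows and $p\gg\sqrt{\log K}/m$.

**Remark 5.** Part (a) uses the polynomial approximation idea of Kong and Valiant (2017, 2018). Part (b) uses the classical duality between approximation and moment matching (Lepski et al., 1999), followed by Lindeberg's replacement argument. Fanizza et al. (2026) use moment matching for randomly rotated quantum states. The main task here is to match moments while both priors obey the exact constraints of the model.

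*Proof of (a).* Theorem 1(a) gives the bound with $p$ in place of the minimum. Take $\eta$ from Step III of its proof, and let $d=\lceil C\ell\rceil\ge\ell$. Define
$$P(x)=\Lambda^{-1}\sum_{j=0}^d(1-x/\Lambda)^j=\sum_{j=0}^dc_jx^j .$$
For large $C$, we have $|P(x)-1/x|\le\eta m/2$ on $[\lambda,\Lambda]$. Also $\sum_j|c_j|\Lambda^j\le2^{d+1}/\Lambda$.

Split each fold into $d$ pieces of size $n_1=\lfloor n/(4d)\rfloor$, with sample covariances $S_{k,1},\dots,S_{k,d}$. Run the estimator with the features $Y_k=\sum_jc_jS_{k,1}\cdots S_{k,j}$. Their means are $P(\Sigma_k)$, so (2) holds with $A_r=\Theta_r$.

Any $j$ independent sample covariances of this kind satisfy
$$\operatorname{Var}\operatorname{tr}(S_1\cdots S_j)\le\Lambda^{2j}(1+2p/n_1)^j .$$
To see this, write each $S$ as $\Sigma+\Delta$ and expand. Terms with different sets of centred factors are orthogonal. For a term with $i\ge1$ centred factors, use
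$$\mathbb E\Delta_{ab}\Delta_{a'b'}=(\Sigma_{aa'}\Sigma_{bb'}+\Sigma_{ab'}\Sigma_{ba'})/n_1 .$$
Its second moment is $n_1^{-i}$ times a sum of $2^i$ products of traces. Each trace visits both copies of the term, so it uses at least two of the $2i$ gaps between centred factors. Each product is therefore at most $p^i\Lambda^{2j}$. Summing over the sets proves the variance bound.

It follows that $\mathbb E\|\hat G-G\|_F^2\le CK^2\,16^d(1+2p/n_1)^{2d}p^{-2}$, and likewise for $\hat G'$. Since $K^2/m^2\le R^2e^{6d}$, Markov's inequality shows that (6) fails with probability at most
$$\big[C_3(1+2p/n_1)\,p^{-1/d}\big]^{2d}$$
for a constant $C_3$. If $p^{1/d}\ge8C_3$, this is at most $1/16$ once $n_1\ge16C_3p^{1-1/d}$. Otherwise $p\le8C_3p^{1-1/d}$, and Theorem 1(a) suffices. □

*Proof of (b).* Keep $\theta,\theta_0$ from Section 2, and let $\varepsilon$ be a small constant.

**Step I: Blocks.** Split the first $K-1$ categories into $R$ nearly equal groups. Under hypothesis $h\in\{1,2\}$, category $K$ joins group $h$. Use the degrees (8) with $J=1$ and $u_K=\mu$ in that group, and with $J=0$ in the others. Let $h=0$ denote the common limit $\mu=0$.

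There are $T=2R+1$ types of category: the positive and the negative type in each group, and category $K$. Write $u_t^h$ and $z^h(t)$ for the degree and label of type $t$. Then $|u_t^h-u_t^0|\le Cm$.

Let $\vartheta^1,\dots,\vartheta^T\in\mathbb R^R$ list the points
$$\vartheta^1=\theta\mathbf 1,\qquad\theta\mathbf 1+\varepsilon e_r,\qquad\theta\mathbf 1+2\varepsilon e_r\qquad(r\in[R]),$$
and define $D^h_{tj}=1/(\theta_0+u_t^h\vartheta^j_{z^h(t)})$.

Subtract the first column of $D^0$ from the others. The result is block triangular, with one diagonal entry $1/\theta_0$ and one $2\times2$ block for each group. If that group has degrees $v_+,v_-$, direct calculation shows that its block has determinant of magnitude
$$\asymp|v_+v_-(v_+-v_-)|\asymp K^{-3/2}.$$
The entries of $D^0$ are bounded, so $\|(D^0)^{-1}\|\le K^C$.

Fix an integer $q\in[2dT,4dT]$. A *design* $\omega=(\iota,\Xi)$ consists of a map $\iota:[q]\to[T]$ and a $q\times q$ matrix with $\|\Xi-I\|\le\varepsilon$. It defines the blocks
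$$\Theta_0=\theta_0\,\Xi^{-\top}\Xi^{-1},\qquad\Theta_r=\Xi^{-\top}\operatorname{diag}\big(\vartheta_r^{\iota(i)}\big)_{i\le q}\,\Xi^{-1},$$
which satisfy the spectral constraints. The corresponding covariance tuple $\Sigma^h(\omega)$ has components
$$\Sigma_t^h(\omega)=\Xi\operatorname{diag}\big(D^h_{t,\iota(i)}\big)_{i\le q}\,\Xi^\top .$$
Norm a tuple by its largest operator norm. Then $\|\Sigma^h(\omega)-\Sigma^0(\omega)\|\le Cm$.

We single out two designs with $\Xi=I$. The *scalar* design $\omega_{\rm sc}$ has $\iota\equiv1$. The *spread* design $\omega_{\rm sp}$ uses every value of $\iota$ at least $2d$ times.

**Step II: A polynomial inequality.** Let $F$ be a polynomial of degree at most $d$ in the entries of a $T$-tuple of symmetric $q\times q$ matrices. Let $\operatorname{osc}F$ be its oscillation over $\{\Sigma^0(\omega)\}$. Let $\operatorname{Lip}F$ be its Lipschitz constant on the ball of radius $\Lambda$. We show that
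$$\operatorname{Lip}F\le K^{Cd}\operatorname{osc}F. \tag{11}$$
By translation and scaling, it suffices to prove $\operatorname{Lip}F\le K^{Cd}$ when $|F(\Sigma^0(\omega))|\le1$ for all $\omega$.

We use Chebyshev's extrapolation bound: a polynomial of degree $j$ bounded by $1$ on $[-1,1]$ is bounded by $(2|x|)^j$ at $|x|\ge1$.

Take $\iota$ from the spread design. Then $F(\Sigma^0(\iota,\Xi))$ has degree at most $2d$ in $\Xi$. Extrapolating along lines through $I$ bounds it by $C^d$ for all $\|\Xi\|\le\sqrt T$, including singular $\Xi$.

Fix $E\subset[q]$ of size $2d$, and matrices $0\preceq B_j\preceq I$ supported on $E\times E$. Choose the columns of $\Xi$ with label $j$ to form a matrix $\Xi_j$ with $\Xi_j\Xi_j^\top=B_j$. Then
$$\|\Xi\|\le\sqrt T,\qquad\Sigma^0_t(\iota,\Xi)=\sum_jD^0_{tj}B_j .$$
Extrapolate in $(B_j)$ from the ball of radius $1/2$ around $B_j=I_E/2$, and use $\|(D^0)^{-1}\|\le K^C$. This gives $|F(A)|\le K^{Cd}$ for every tuple $A$ supported on $E\times E$ with $\|A\|\le\Lambda+1$.

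To remove the support restriction, we use the symmetrization of Minsky and Papert (1969). Let $\|A\|\le\Lambda+1$. Average $F(\operatorname{diag}(y)A\operatorname{diag}(y))$ over the $y\in\{0,1\}^q$ with exactly $j$ ones. The average is a polynomial in $j$ of degree at most $2d$. It is bounded by $K^{Cd}$ at $j=0,\dots,2d$, and it equals $F(A)$ at $j=q$. Lagrange interpolation gives
$$|F(A)|\le K^{Cd}\frac{(2q)^{2d}}{(2d)!}\le K^{Cd}(4eT)^{2d}.$$
Finally, Markov's polynomial inequality $\sup_{[-1,1]}|f'|\le d^2\sup_{[-1,1]}|f|$, applied along lines, proves (11).

**Step III: Matching moments.** Let $\psi(A)$ list the monomials of degree at most $d$ in the entries of $A$. For $h=1,2$, consider the compact convex set
$$\tfrac14\psi(\Sigma^h(\omega_{\rm sc}))+\tfrac14\psi(\Sigma^h(\omega_{\rm sp}))+\tfrac12\operatorname{conv}\{\psi(\Sigma^h(\omega))\}_\omega .$$
Suppose the two sets are disjoint. Then a linear functional, which is a nonconstant polynomial $F$, separates them strictly. Replace $\Sigma^1$ and $\Sigma^2$ by $\Sigma^0$ in the separating inequality. The two fixed designs cancel, leaving
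$$F(\Sigma^0(\omega'))-F(\Sigma^0(\omega))\le Cm\operatorname{Lip}F\qquad\text{for all }\omega,\omega'.$$
Take the constant in the assumption on $m$ large enough. Then (11) forces $\operatorname{Lip}F=0$, a contradiction.

Hence there are laws $\pi_1,\pi_2$ on designs such that $\Sigma^1(\omega)$ under $\pi_1$ and $\Sigma^2(\omega)$ under $\pi_2$ have equal moments up to degree $d$. Each law gives mass at least $1/4$ to each of $\omega_{\rm sc}$ and $\omega_{\rm sp}$.

**Step IV: Priors.** The assumption on $n\ge1$ makes $p/d$ larger than any prescribed constant. Split the $p$ coordinates into $b\asymp p/d$ blocks with sizes in $[2dT,4dT]$. Under hypothesis $h$, draw their designs independently from the corresponding laws $\pi_h$. Form the direct sums, and conjugate all matrices by one Haar orthogonal matrix.

With probability at least $0.99$, at least $b/8$ blocks are spread. For $r\ne s$ and real $x$, each spread block contributes at least
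$$2d\{(\theta-x\theta)^2+(\theta+\varepsilon-x\theta)^2\}\ge d\varepsilon^2$$
to $\|\Theta_r-x\Theta_s\|_F^2$. The total is then at least $cp$. For a suitable $\delta_0<1$, each prior therefore gives $\mathcal P^*$ probability at least $0.99$.

**Step V: Replacing one block.** Pass from one data law to the other by replacing the covariance blocks one at a time. The intermediate laws need not satisfy the model.

Consider one replacement. At least half of the other blocks come from the same hypothesis. Except with probability $e^{-cb}$, at least $b/16$ of these are scalar, and they cover at least $p/32$ coordinates. Condition on the other blocks and on this event.

By Haar invariance, we may first rotate the current block together with these scalar coordinates, in dimension $p'\ge p/32$. By data processing, it suffices to compare the two laws on this subspace. Rescale each category so that its scalar covariance is $I$. Its covariance becomes $I+OA_kO^\top$, where $O$ is a uniform $p'\times q$ orthonormal frame. For small $\varepsilon$ and $m$, we have $\|A_k\|\le1/4$. The two laws of $A=(A_k)$ have equal moments up to degree $d$.

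Let $\mathcal L_{A,O}$ be the likelihood ratio with respect to standard Gaussian data. A Gaussian integral gives
$$\mathbb E_0[\mathcal L_{A,O}\mathcal L_{A',O'}]=\Phi(1),\qquad\Phi(x)=\prod_{k=1}^K\det(I_q-xA_kQA_k'Q^\top)^{-n/2},$$
where $Q=O^\top O'$. Let $\mathrm{TV}$ be the total variation distance for this replacement. Then $4\,\mathrm{TV}^2$ is at most the squared $L^2$ distance between the two mixture likelihood ratios. That squared distance is obtained by integrating $\mathbb E_Q\Phi(1)$, in both $A$ and $A'$, against the difference of the two laws.

The coefficient $\Phi_j$ of $x^j$ is a polynomial of degree $j$ in $A$. All terms with $j\le d$ therefore vanish.

The eigenvalues of $A_kQA_k'Q^\top$ have modulus at most $\|Q\|^2/16$. Comparing coefficients with those of $(1-x\|Q\|^2/16)^{-nKq/2}$ gives
$$|\Phi_j|\le\Big[\frac e{16}\Big(1+\frac{nKq}{2j}\Big)\|Q\|^2\Big]^j .$$
For fixed unit vectors $y,y'$, the variable $y^\top Qy'$ is distributed as a coordinate of a uniform point on the sphere in $\mathbb R^{p'}$. A net argument therefore gives $\mathbb E\|Q\|^{2j}\le\min\{1,C(q+j)/p\}^j$.

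For $j>d$ we have $q\le Cj$. Thus
$$\mathbb E|\Phi_j|\le(e\beta_j/16)^j,\qquad\beta_j=CnKd/p+\min(1,Cj/p).$$
Since $nKd\le cp$, we have $\beta_j\le\min(2,CnKj/p)$. Consequently
$$\mathrm{TV}^2\le\sum_{j>d}(e/8)^j(CnKj/p)^{d+1}\le(C'nKd/p)^{d+1}.$$

**Step VI: Combine.** Summing over the replacements bounds the total variation distance between the two data laws by
$$be^{-cb}+p\,(CnKd/p)^{(d+1)/2}.$$
This is at most $0.1$ when the constant in the assumption on $n$ is small. The two partitions differ, so the error probabilities of any estimator under the two priors sum to at least $0.9$. Each prior leaves $\mathcal P^*$ with probability at most $0.01$. Hence $\mathrm{Err}_n(\mathcal P^*)\ge0.44$. □
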